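**ON THE NARROWEST STRIP THAT EVENTUALLY CONTAINS A LIPSCHITZ OR HÖLDER REGRESSION FUNCTION**

Claude

*Autonomous unpublished manuscript*

Major [13] proved two kinds of results on the uniform error of the regressogram with $a_n$ cells. His limit law, with critical value $\sqrt{2\log a_n-\log\log a_n+y}$, gives a confidence strip for one sample size. His strong law covers all large sample sizes, but identifies only the leading term. We ask for both kinds of precision at once, and for the best possible estimator. How narrow can a sequence of strips be if, with probability 1, all but finitely many of them must contain the regression function? We answer this for normal errors and for Lipschitz and Hölder classes with known constants. The positive half of the answer needs only exponential moments.

Let $(\xi_i,\eta_i)$, $i=1,2,\dots$, be independent and identically distributed, where $\xi_i$ is real and $\eta_i$ has a density $f$ on $[0,1]^d$. Write $R(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $\xi_i$ given $\eta_i=x$, and put $v=\sigma^2/f$. We always assume:

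(A) $f$ and $\sigma$ are Lipschitz and bounded away from zero, and $\mathsf E(e^{t_0|\xi_1-R(\eta_1)|}\mid\eta_1)$ is bounded for some $t_0>0$.

(B) $|R(x)-R(x')|\le K|x-x'|^\beta$, with given $K>0$ and $0<\beta\le1$.

In the *normal case*, $\xi_i=R(\eta_i)+\sigma(\eta_i)\zeta_i$ with standard normal $\zeta_i$ independent of $\eta_i$, and $f,\sigma$ are fixed and may be known. The error is measured on a closed cube $I\subset(0,1)^d$ of positive volume. For $d=1$ we also allow $I=[0,1]$. Put

$$q=\frac d\beta,\qquad p=\frac q{2+q},\qquad \kappa=\int_{\mathbb R^d}(1-|z|^\beta)_+^2\,dz,\qquad N_n=\Big(\frac n{\log n}\Big)^p .$$

Let $y_n=o(\log n)$ be a monotone sequence. For large $n$ define the half-width $r_n$ by

$$r_n(x)=\Big(\frac{K^qv(x)u_n^2}{\kappa n}\Big)^{1/(2+q)},\qquad u_n^2=2\log N_n+\tfrac12\log\log n+y_n. \tag{1}$$

For an estimator $\hat R_n$ based on the first $n$ observations, let $\mathcal E_n$ be the event that $|\hat R_n(x)-R(x)|>r_n(x)$ for some $x\in I$. An explicit estimator, which does not require knowledge of $f$ or $\sigma$, is given in (4) below.

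**THEOREM 1.** *Let $\beta=1$. If $y_n$ is bounded from below, then the estimator (4) satisfies $P(\mathcal E_n\text{ infinitely often})=0$ under (A) and (B). If $y_n\to-\infty$, then in the normal case, for every sequence of estimators, there is an $R$ satisfying (B) for which this probability is 1.*

Thus for $d=1$ and $|R'|\le K$, as in [13], the critical half-width is

$$\Big(\frac{K\sigma^2(x)}{nf(x)}\Big[\log n-\frac14\log\log n+O(1)\Big]\Big)^{1/3}.$$

Upper classes are usually described by the convergence of a series, as in the Kolmogorov–Erdős test [8]. No series appears in Theorem 1, because one Lipschitz function cannot be unfavourable at many scales in the same place. A Hölder function can, and a series returns.

**THEOREM 2.** *Let $0<\beta<1$. If*

$$\sum_n\frac{e^{-y_n/2}}{n\log\log n} \tag{2}$$

*converges, then the estimator (4) satisfies $P(\mathcal E_n\text{ infinitely often})=0$ under (A) and (B). If (2) diverges, then in the normal case, for every sequence of estimators, there is an $R$ satisfying (B) for which this probability is 1.*

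Next we consider confidence strips that may be inspected after every observation.

**THEOREM 3.** *Let $\beta=1$ and $y_n=y$. There are $c,C>0$, independent of $y$, with the following properties. The estimator (4) satisfies*

$$\liminf_{m\to\infty}\ \inf P(\mathcal E_n\text{ occurs for no }n\ge m)\ge1-Ce^{-y/2},$$

*where the infimum is over the distributions satisfying (A) and (B) with given constants. This remains true if $v$ in (1) is replaced by its estimate $\hat v$ defined below. In the normal case*

$$\limsup_{m\to\infty}\ \sup_{(\hat R_n)}\ \inf_R P(\mathcal E_n\text{ occurs for no }m\le n\le2m)\le\exp(-ce^{-y/2}).$$

Up to a bounded change of $y$, validity for all $n\ge m$ therefore costs no more than validity for $m\le n\le2m$. It does cost more than validity for a single $n$. There the coefficient $\frac12$ in (1) may be lowered to $-1$, its value in Major's formula (see the remark after Lemma 4).

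The estimator (4) is not linear, and it cannot be. We call an estimator *linear* if it is an affine function of $\xi_1,\dots,\xi_n$ with coefficients depending on $n,x,\eta_1,\dots,\eta_n$.

**THEOREM 4.** *Let $\beta=1$ and $y_n-\frac16\log\log n\to-\infty$; for instance, let $y_n$ be constant. In the normal case, for every sequence of linear estimators, there is an $R$ satisfying (B) with $P(\mathcal E_n\text{ infinitely often})>0$.*

The leading term of (1) is known. Korostelev [12] found the exact minimax constant in the uniform norm, and Donoho [4] derived it from optimal recovery. In both papers a linear estimator attains it. Bertin [1] and Gaïffas [10] treated random design, the latter with a width depending on $x$ and with a confidence band. These results concern the first order and one sample size. Later strong laws and bands for particular estimators can be found in [7] and [14].

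Confidence sequences go back to Darling and Robbins [3]. The need for an iterated logarithm in parametric problems was shown by Farrell [9], Kirichenko and Grünwald [11], and Duchi and Haque [6]. Cai, Hu and Ramdas [2] obtain sharp first-order constants for distribution functions. I know of no earlier determination of the upper classes attainable by arbitrary estimators of a regression function.

We borrow the kernel and the use of many disjoint bumps from [12], and the estimates of $f$ and $\sigma$ from [13]. The accumulation of testing errors over successive scales appears in [6]. The case $\beta=1$ of Lemma 3 rests on a classical square function estimate, cf. [5]. The coefficient $\frac12$ in (1) comes from a different construction: about $u_n$ cones compete with about $u_n^2$ craters. This multiplies the usual error probability by $\sqrt{u_n\cdot u_n^2}$, and the correction term in (4) attains that factor.

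From now on $K=1$, which is achieved by dividing $\xi_i$ by $K$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $R$ or on $(y_n)$. Sample sizes are assumed to be sufficiently large.

To define the estimator for $m=2^j\le n<2m$, put $u=\min_{m\le n<2m}u_n$, so that $u^2\asymp j$. Put $n_k=\lceil m(1+k/j)\rceil$ for $0\le k\le j$. Cutting each edge of $I$ into $\lceil jN_m^{1/d}\rceil$ equal parts gives *cells* $Q$ with centres $x_Q$. The estimator will be constant for $x\in Q$ and $n_k\le n<n_{k+1}$.

Divide $[0,1]^d$ into $\lceil N_m^{1/d}\rceil^d$ equal cubes. From the first $m$ observations compute the histogram $f_m$ and the empirical variance $\sigma_m^2$ of the responses in each cube. Let $\hat v$ be $\sigma_m^2(x_Q)/f_m(x_Q)$, rounded down to an integer power of $e^{1/j}$. Put

$$\rho_k=\Big(\frac{\hat vu^2}{\kappa n_k}\Big)^{1/(2+q)},\qquad t=\frac{\rho_k}{\rho_0}\in\Big[\frac12,1\Big],\qquad s_i=\frac{|\eta_i-x_Q|^\beta}{\rho_0}.$$

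Let $\ell$ run over the powers of 2 in $[u^{-1/2},1]$, and put $w_\ell=u^{1/2}\ell^{3/4}$. Let $A$ and $B_\ell$ be the weighted means of $\xi_1,\dots,\xi_{n_k}$ with weights proportional to

$$(t-s_i)_+\qquad\text{and}\qquad s_i^{1-q}(t+\ell-s_i)\mathbf 1\{t<s_i<t+\ell\},$$

respectively. Define

$$\theta^\pm=\max_\ell\Big(\log w_\ell-u\sqrt\ell\,\Big|\frac{B_\ell-A}{\rho_0}\pm\frac\ell3\Big|\Big)_+, \tag{3}$$

$$\hat R_n=A+(1-p)\rho_ku^{-2}(\theta^+-\theta^-). \tag{4}$$

The term $\theta^+$ raises the kernel estimate $A$ when the data look like a cone whose top has been cut off.

If $I=[0,1]$, then on the cells within $j/N_m$ of an endpoint we use instead the regressogram of the first $m$ observations with $\lceil\sqrt jN_m\rceil$ equal bins. Where an expression is undefined, the estimate is 0.

Four lemmas lead to the upper bounds.

**LEMMA 1.** *Let $\varepsilon_i$ be independent and centred, with $\mathsf E\varepsilon_i^2\ge c$ and $\mathsf Ee^{t_0|\varepsilon_i|}\le C$. Let $S=\sum c_i\varepsilon_i$, where $\operatorname{Var}S\le C$ and $\max|c_i|\le u^{-3}$. Then $\mathsf Ee^{|S|}\le C$ for large $u$. If $\operatorname{Var}S=1+O(u^{-2})$, then for all real $x$*

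$$P(S>u+x/u)\le Cu^{-1}e^{-u^2/2}e^{-x}.$$

PROOF OF LEMMA 1. Since $\sum|c_i|^3\le Cu^{-3}$, we have $\log\mathsf Ee^{zS}=\frac12z^2\operatorname{Var}S+O(1)$ for $|z|\le u$. This gives the first statement.

Tilt the distribution by $e^{uS}$. The summands remain independent, with total variance $1+o(1)$. By the Berry–Esseen theorem, $S$ now falls into any interval of length $1/u$ with probability at most $C/u$. Hence $P(S>z)\le Cu^{-1}e^{-uz}\mathsf Ee^{uS}$ for all $z$. Take $z=u+x/u$. ∎

The next lemma controls the sum over the sample sizes $n_k$. For a bounded measurable $\Delta\ge0$ on $[\frac14,2]$ put

$$H(t)=\int_{1/4}^t(t-s)\Delta(s)\,ds,\qquad \Delta_\ell(t)=\frac2{\ell^2}\int_t^{t+\ell}(t+\ell-s)\Delta(s)\,ds,$$

$$\Psi^+(t)=\min\Big\{1,\ \min_\ell w_\ell^{-1}e^{u\sqrt\ell\,\Delta_\ell(t)}\Big\},\qquad \Psi^-(t)=\sum_\ell w_\ell\,e^{-u\sqrt\ell\,|\Delta_\ell(t)-2\ell/3|}.$$

**LEMMA 2.** *If the points of $\mathcal T\subset[\frac12,1]$ are at least $cu^{-2}$ apart, then*

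$$\sum_{t\in\mathcal T}e^{-cu^2H(t)}\big(\Psi^+(t)+\Psi^-(t)\big)\le Cu^{3/2},$$

*where $C$ depends only on $c$.*

PROOF OF LEMMA 2. The function $H$ is nonnegative, nondecreasing and convex, and

$$\tfrac12\ell^2\Delta_\ell(t)=H(t+\ell)-H(t)-\ell H'(t). \tag{5}$$

For an integer $i\ge1$ let $a=\max\{t\le1:H(t)\le iu^{-2}\}$ and $\mathcal T_i=\{t\in\mathcal T:t\le a\}$. It suffices to prove $\sum_{\mathcal T_i}\Psi^\pm\le Ci^4u^{3/2}$. We shall use $|\mathcal T|\le Cu^2$ and $u\ell^{3/2}\ge u^{1/4}$.

For $\Psi^+$ the bound is trivial if $i>u^{1/4}$, so let $i\le u^{1/4}$. At most $Cu^{3/2}$ points of $\mathcal T_i$ have $a-t<2u^{-1/2}$. For any other point choose $\ell$ with $\ell\le a-t<2\ell$. By (5),

$$u\sqrt\ell\,\Delta_\ell(t)\le2i/(u\ell^{3/2})\le2,$$

so $\Psi^+(t)\le e^2/w_\ell$. Each $\ell$ is chosen at most $Cu^2\ell$ times, and $\sum_\ell u^2\ell/w_\ell=u^{3/2}\sum_\ell\ell^{1/4}\le Cu^{3/2}$.

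For $\Psi^-$, fix $\ell$ and an integer $k\ge i$. We claim that

$$\#\{t\in\mathcal T_i:\ u\sqrt\ell\,|\Delta_\ell(t)-2\ell/3|\le k\}\le Ck^4u/\sqrt\ell. \tag{6}$$

This is trivial if $k>u^{1/4}/30$. Otherwise put $\tau=k/(u\sqrt\ell)$, and discard the at most $Cu^2\tau$ points with $t>a-\tau$. At a remaining point of the set in (6),

$$H'(t)\le H(a)/\tau\le\sqrt\ell/u,\qquad H(t)\le k\ell^{3/2}/u\le\ell^3/30.$$

So (5) gives

$$|H(t+\ell)-\ell^3/3|\le3k\ell^{3/2}/u\le\ell^3/10.$$

By convexity $H'(t+\ell)\ge\ell^2/5$. Two remaining points $t<t'$ therefore satisfy $(t'-t)\ell^2/5\le6k\ell^{3/2}/u$, that is, $t'-t\le30\tau$. This proves (6).

Summing (6) over $k\ge i$ with weights $e^{-(k-i)}$, we obtain

$$\sum_{\mathcal T_i}\Psi^-\le Ci^4\sum_\ell w_\ell u/\sqrt\ell\le Ci^4u^{3/2}.\qquad∎$$

To control the sum over the cells, extend $R$ to $\mathbb R^d$ preserving (B). For fixed $c_0,c_1>0$ and large $j$ put $h_j=c_0N_{2^j}^{-1/d}$ and

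$$\delta_j(x)=h_j^{-d-\beta}\int_{|z|\le h_j}\big(R(x+z)-R(x)+|z|^\beta\big)\,dz,$$

$$\mu_j(R)=\frac1{N_{2^j}}\sum_Q\max_{x\in\overline Q}e^{-c_1j\delta_j(x)}.$$

The integrand defining $\delta_j$ is nonnegative.

**LEMMA 3.** *We have $\mu_j(R)\le C$. If $\beta=1$, then $\sum_j\mu_j(R)\le C$. If $\beta<1$, then $\sum_{j\le J}\mu_j(R)\le CJ/\log J$.*

PROOF OF LEMMA 3. First we show that

$$\delta_j(x)+\delta_j(x')\ge c|x-x'|/h_j\qquad\text{if }|x-x'|\le h_j/4. \tag{7}$$

Rescale to $h_j=1$, and suppose $R(x')\ge R(x)$. Then $R(z)-R(x)+|z-x|^\beta\ge|z-x|^\beta-|z-x'|^\beta$. The right side is at least $\beta|x-x'|/8$ when $\frac12\le|z-x|\le1$ and the angle between $z-x$ and $x'-x$ is at most $\pi/3$. Integration gives (7).

Call $x\in I$ a *peak of order $j$* if $\delta_j(x)\le j^{-1/2}$. Divide $\mathbb R^d$ into cubic boxes of diameter $h_j/4$, and let $M_j$ be the number of boxes containing a peak. Let $z_Q$ minimize $\delta_j$ on $\overline Q$. Among the $z_Q$ in one box, let $z_0$ have the least $\delta_j$. By (7), $\delta_j(z_Q)\ge c|z_Q-z_0|/h_j$ in that box. The cells have side $\asymp h_j/j$, so each box contributes at most $C$ to the sum defining $\mu_j$. Consequently

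$$\mu_j\le Ch_j^dM_j+Cj^de^{-c_1\sqrt j}\le C.$$

It remains to sum $h_j^dM_j$.

Let $\beta=1$. Let $\psi_j*R(x)$ be the mean of $R$ on the ball $B(x,h_j/2)$ minus its mean on $B(x,h_j)$. This function is 2-Lipschitz, and at a peak it equals $h_j\big(d/(2d+2)+o(1)\big)$. So it exceeds $ch_j$ within distance $ch_j$ of every peak. Multiply $R-R(0)$ by a fixed smooth cutoff equal to 1 on $[-1,2]^d$, and call the result $\tilde R$. Then

$$h_j^dM_j\le Ch_j^{-2}\|\psi_j*\tilde R\|_2^2.$$

The kernel $\psi_j$ is even and has integral zero, so $|\hat\psi_j(z)|\le C\min(1,h_j^2|z|^2)$. Since $h_j$ decreases geometrically, $\sum_jh_j^{-2}|\hat\psi_j(z)|^2\le C|z|^2$. Plancherel's theorem yields $\sum_jh_j^dM_j\le C\|\nabla\tilde R\|_2^2\le C$.

Let $\beta<1$. A nonnegative function on the unit ball with Hölder constant 2 and small integral $\delta$ is at most $C\delta^{\beta/(d+\beta)}$. Hence at a peak $x$ of order $j$

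$$R(z)=R(x)-|z-x|^\beta+O(h_j^\beta j^{-c})\qquad(|z-x|\le h_j). \tag{8}$$

Let $U_j$ be the union of the shells $h_j/4\le|z-x|\le h_j/2$ around these peaks. Its volume is at least $ch_j^dM_j$.

We claim that $U_j\cap U_{j'}=\emptyset$ for $C'\le j'-j\le c'\log j$, if $C'$ is large and $c'$ is small. Otherwise there are peaks $x,x'$ of orders $j,j'$ such that $B(x',h_{j'})$ lies in $h_j/8\le|z-x|\le h_j$. By (8) at $x$, the oscillation of $R$ on this ball is at most

$$Ch_{j'}h_j^{\beta-1}+Ch_j^\beta j^{-c}\le h_{j'}^\beta/2.$$

This contradicts (8) at $x'$. Thus the sum of $h_i^dM_i$ over $j\le i\le j+c'\log j$ is bounded, and the last statement follows. ∎

**LEMMA 4.** *Let $m=2^j$ and $\lambda_j=\max_{m\le n<2m}e^{-y_n/2}$. For suitable $c_0,c_1$ the estimator (4) satisfies*

$$P\Big(\bigcup_{m\le n<2m}\mathcal E_n\Big)\le C\lambda_j\big(\mu_j(R)+\mu_j(-R)\big)+Ce^{-c\sqrt j}.$$

*The same holds if $v$ is replaced by $\hat v$ in (1).*

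PROOF OF LEMMA 4. Each cube used for $f_m$ and $\sigma_m$ has expected count at least $cm^{1-p}$, and $f,\sigma,R$ vary on it by $O(m^{-c})$. Apply Bernstein's inequality to the counts, and Rosenthal's inequality to the sums of the errors and of their squares. Outside an event of probability $O(1/m)$, both estimates then have uniform relative error $O(m^{-c})$.

In that case $\hat v$ takes, for each cell, one of at most five nonrandom values $v(x_Q)(1+O(u^{-2}))$. Moreover, both versions of the half-width are at least $\rho_k(1-Cu^{-2})$ on $Q$ for $n_k\le n<n_{k+1}$. At the cost of a factor 5 we may treat $\hat v$ as nonrandom.

The endpoint cells, if present, involve $O(j^{3/2})$ bins. In each bin the bias is $o(r_n)$, and the expected count multiplied by $r_n^2$ is of order $\sqrt j$. By Bernstein's inequality these cells contribute at most $Ce^{-c\sqrt j}$.

Take any other cell $Q$, and let $R$ attain its maximum over $\overline Q$ at $x^*$. The estimator changes sign with the responses, so it is enough to study the events

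$$\hat R_{n_k}(x_Q)<R(x^*)-\rho_k(1-Cu^{-2}). \tag{9}$$

Let $\Delta(s)\ge0$ be the mean of $s+(R(z)-R(x^*))/\rho_0$ over the sphere $|z-x^*|^\beta=\rho_0s$. Let $\gamma$ be the mean of $\Delta$ under the density proportional to $(t-s)s^{q-1}$ on $(0,t)$. The mean of $s$ under this density is $pt$. Choose $c_0$ so that $h_j^\beta\le\rho_0/4$ for all cells. Splitting the integral at $s=\frac14$ gives, for small $c_1$,

$$u^2\gamma\ge c_1j\delta_j(x^*)+c_1u^2H(t). \tag{10}$$

A prime will denote conditioning on the design $(\eta_i)$. Outside a set of designs of probability $O(1/m)$, we have for all cells and all $k,\ell$

$$\begin{aligned}
\mathsf E'A&=R(x^*)-p\rho_k+\rho_0\big(\gamma+O(u^{-2})\big),\\
\operatorname{Var}'A&=(1-p)^2\rho_k^2u^{-2}\big(1+O(u^{-2})\big),\\
\mathsf E'B_\ell&=R(x^*)-\rho_k+\rho_0\big(\Delta_\ell(t)-\ell/3+O(u^{-2}\ell^{-1})\big),\\
\operatorname{Var}'B_\ell&\le C\rho_0^2u^{-2}\ell^{-1}.
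\end{aligned} \tag{11}$$

Indeed, Bernstein's inequality and (A) allow us to replace sums over the design by integrals, with $f$ and $\sigma$ frozen at $x_Q$. The errors are $O(\rho_0m^{-c})$ in the means and $O(\rho_0^2m^{-c})$ in the variances.

In the unit of length $\rho_0^{1/\beta}$ we have $|x^*-x_Q|=O(u^{-2})$, and the two normalized weight functions have total variation $O(1)$ and $O(1/\ell)$. Moving their centre to $x^*$ therefore causes the stated errors in the means. Polar coordinates then give the main terms. For $\operatorname{Var}'A$ we also use

$$\int(\rho_k-|z|^\beta)_+^2\,dz=\kappa\rho_k^{2+q}=(1-p)\rho_k\int(\rho_k-|z|^\beta)_+\,dz.$$

Now put

$$S=\frac{u(\mathsf E'A-A)}{(1-p)\rho_k},\qquad W=\frac{u^2(R(x^*)-\rho_k-A)}{(1-p)\rho_k}.$$

By (11), $W\le u(S-u)-u^2\gamma+C$, while (9) says that $W>\theta^+-\theta^--C$.

Define $\tilde\theta^\pm$ by (3) with $R(x^*)-\rho_k$ in place of $A$. Then $|\theta^\pm-\tilde\theta^\pm|\le|W|/u$, and $\theta^\pm,\tilde\theta^\pm$ all lie in $[0,\log u]$. On the event (9), either $W>\log u$ or $|W|\le\log u+C$. In both cases $W>\tilde\theta^+-\tilde\theta^--C$.

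The variables $\tilde\theta^\pm$ use only observations with $s_i>t$, so they are conditionally independent of $S$. The coefficients of the errors in $S$ and in $u\sqrt\ell\,B_\ell/\rho_0$ are $O(m^{-c})$. By Lemma 1, the conditional probability of (9) is at most

$$Cu^{-1}e^{-u^2/2}\,e^{-u^2\gamma}\,\mathsf E'e^{\tilde\theta^--\tilde\theta^+}. \tag{12}$$

We have $e^{\tilde\theta^--\tilde\theta^+}\le e^{-\tilde\theta^+}+e^{\tilde\theta^-}\mathbf 1\{\tilde\theta^->0\}$. By (11) and the first part of Lemma 1, these two terms have expectations at most $C\Psi^+(t)$ and $C\Psi^-(t)$.

The values $t=\rho_k/\rho_0$ are $cu^{-2}$ apart, and $\Delta$ does not depend on $k$. So (10) and Lemma 2 bound the sum of (12) over $k$ by

$$Cu^{1/2}e^{-u^2/2}e^{-c_1j\delta_j(x^*)}.$$

Sum over $Q$, and note that $N_mu^{1/2}e^{-u^2/2}\le C\lambda_j$ by (1). ∎

*Remark.* For the uncorrected estimate $A$, (12) holds without its last factor. Since $\mu_j\le C$, its probability of failure at one given $n$ is at most $CN_nu^{-1}e^{-u^2/2}+o(1)$. For $u_n^2=2\log N_n-\log\log n+y$ this is at most $Ce^{-y/2}+o(1)$.

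We turn to the lower bounds, and assume the normal case. For any large integer $m$, now put $u=\max_{m\le n\le2m}u_n$. At a point $x\in I$, called a *site*, put

$$\rho(n)=\Big(\frac{v(x)u^2}{\kappa n}\Big)^{1/(2+q)},\qquad\rho=\rho(m),\qquad\tau(z)=\max\Big(\frac{|z-x|^\beta}\rho,\,u^{-2}\Big).$$

Thus $\rho(n)\ge r_n(x)$ for $m\le n\le2m$. Fix $2^{-1/(2+q)}<b_0<b_1<1$ and a large constant $M$. Let $\mathcal A$ consist of the multiples of $2Mu^{-2}$ in $[0,1/u]$, and $\mathcal B$ of the multiples of $Mu^{-2}$ in $[b_0,b_1]$. The *shapes* at $x$ are the cones and craters

$$F_a=(1-u^{-2})\rho\,(2+a-\tau)_+\qquad(a\in\mathcal A),$$

$$G_b=F_0-2(1-u^{-2})\rho\,(b-\tau)_+\qquad(b\in\mathcal B).$$

They are nonnegative, vanish outside the ball $\tau\le3$, and have Hölder constant at most $1-u^{-2}$. The prior $\pi$ gives mass $\pi_F=1/(2|\mathcal A|)$ to each cone and $\pi_G=1/(2|\mathcal B|)$ to each crater. A number $T$ *misses* the shape $\omega$ at time $n$ if

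$$|T-\omega(x)|>\rho(n)+\rho u^{-2}.$$

In any fixed cube $I'\subset I$ we can place, for large $m$, a number $\asymp|I'|N_m$ of sites whose balls are disjoint and lie in $I'$. Call the design *good* if

$$\Big|\sum_{i\le n}\frac{\omega(\eta_i)\omega'(\eta_i)}{\sigma^2(\eta_i)}-\frac n{v(x)}\int\omega\omega'\Big|\le m^{-c} \tag{13}$$

for all these sites $x$, all shapes $\omega,\omega'$ at $x$, and all $n\le2m$. For small $c$, Bernstein's inequality shows that the design is good with probability at least $1-1/m$. In the next two lemmas we fix a good design and an integer $0\le m_0\le mu^{-2}$.

**LEMMA 5.** *Let $R$ be a shape at one site, drawn from $\pi$, and let $T_n$ be any function of the $\xi_i$ with $m_0<i\le n$. If $M$ is large enough, then with probability at least $cu^{1/2}e^{-u^2/2}$ there is an $n\in[m,2m]$ at which $T_n$ misses $R$.*

PROOF OF LEMMA 5. Until the last line, constants do not depend on $M$. For a pair $(a,b)$ put $t=b+a/2$. Let $n_{ab}\in[m,2m]$ be the first $n$ with $\rho(n)\le\rho(t-4u^{-2})$. Since $F_a(x)-G_b(x)\ge\rho(2t-4u^{-2})$, every number misses $F_a$ or $G_b$ at time $n_{ab}$.

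Let $V_{ab}$ be the vector with coordinates $(F_a-G_b)(\eta_i)/\sigma(\eta_i)$ for $m_0<i\le n_{ab}$, and 0 otherwise. Apart from the factor $(1-u^{-2})\rho$, the function $F_a-G_b$ equals $2(t-\tau)$ where $\tau\le b$, and lies in $[0,a]$ elsewhere. As $a^2\le u^{-2}$, (13) gives

$$|V_{ab}|^2=4u^2+O(1).$$

Suppose that two pairs have values of $t$ differing by $kMu^{-2}$, $k\ge1$. Their times then differ by at least $ckMu^{-2}m$. Only coordinates up to the earlier time contribute to the scalar product of their vectors. By Cauchy–Schwarz and (13), the cosine $\varrho$ of the angle between the vectors satisfies $0\le\varrho\le1-ckMu^{-2}$.

For jointly normal standard variables $Z,Z'$ with correlation $\pm\varrho$, and for $z\asymp u$, the tail of $Z+Z'$ then gives

$$P(Z>z,\ Z'>z)\le Ce^{-ckM}P(Z>z). \tag{14}$$

Put $\Lambda=\log(\pi_F/\pi_G)=O(\log u)$. Let $L_{ab}$ be the log-likelihood ratio of $F_a$ to $G_b$ from the observations $m_0<i\le n_{ab}$, and let $\mathcal C_{ab}=\{|L_{ab}+\Lambda|\le1\}$. With the upper signs under $F_a$ and the lower signs under $G_b$,

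$$L_{ab}=\pm|V_{ab}|^2/2+\langle V_{ab},\zeta\rangle.$$

So $\mathcal C_{ab}$ says that the standard normal variable $\mp\langle V_{ab},\zeta\rangle/|V_{ab}|$ lies in an interval of length $2/|V_{ab}|$ located at $u\pm\Lambda/(2u)+O(1/u)$. Therefore

$$\pi_FP_{F_a}(\mathcal C_{ab})\asymp\pi_GP_{G_b}(\mathcal C_{ab})\asymp\chi,\qquad\chi=\sqrt{\pi_F\pi_G}\,u^{-1}e^{-u^2/2}.$$

On $\mathcal C_{ab}$ the measures $\pi_FP_{F_a}$ and $\pi_GP_{G_b}$, restricted to these observations, agree within a factor $e$. Hence

$$\pi_FP_{F_a}(\mathcal C_{ab},\,T_{n_{ab}}\text{ misses }F_a)+\pi_GP_{G_b}(\mathcal C_{ab},\,T_{n_{ab}}\text{ misses }G_b)\ge c\chi.$$

On the other hand, (14) with $z=u\pm\Lambda/(2u)-C/u$ gives

$$\sum_{b'\ne b}\pi_FP_{F_a}(\mathcal C_{ab}\cap\mathcal C_{ab'})+\sum_{a'\ne a}\pi_GP_{G_b}(\mathcal C_{ab}\cap\mathcal C_{a'b})\le Ce^{-cM}\chi.$$

Apply Bonferroni's inequality under each shape and average over $\pi$. For large $M$ the probability of a miss is at least $c|\mathcal A||\mathcal B|\chi$. This is of order $M^{-1}u^{1/2}e^{-u^2/2}$. ∎

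**LEMMA 6.** *Let $R$ be the sum of independent shapes at the sites in $I'$, each drawn from a prior that is at least $\pi/e$. Consider any estimator which at time $n$ uses the $\xi_i$ with $m_0<i\le n$. The probability that it misses the true shape at no site and no time $n\in[m,2m]$ is at most $\exp(-c|I'|\lambda)$, where $\lambda=\min_{m\le n\le2m}e^{-y_n/2}$.*

PROOF OF LEMMA 6. The estimate at one site may use the data at the others, so we argue by backward induction. Let $\mathcal F_n^x$ be generated by the responses with $m_0<i\le n$ and $\eta_i$ in the ball of $x$. For a set $S$ of shapes at $x$ put

$$U_{2m}^x(S)=P(\text{the shape at }x\text{ is in }S\mid\mathcal F_{2m}^x),$$

$$U_{n-1}^x(S)=\mathsf E\big(\max_{S'}U_n^x(S\cap S')\,\big|\,\mathcal F_{n-1}^x\big)\qquad(m\le n\le2m).$$

Here $S'$ runs over the finitely many sets of the form $\{\omega:T\text{ does not miss }\omega\text{ at time }n\}$, with $T$ real.

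Let $S_n^x$ be the set of shapes that the given estimator has not missed at $x$ at the times $m,\dots,n$. The sites are independent, so $\prod_xU_n^x(S_n^x)$ is a supermartingale. Its final expectation is the probability in question, which is therefore at most $\prod_x\mathsf EU_{m-1}^x(\text{all shapes})$.

Each factor is the success probability of the one-site rule that always chooses a maximizing $S'$. By Lemma 5 it is at most $1-cu^{1/2}e^{-u^2/2}\le1-c\lambda/N_m$. ∎

PROOF OF THEOREM 1. If $y_n$ is bounded from below, then $\lambda_j$ is bounded. Lemmas 3 and 4 and the Borel–Cantelli lemma give the first statement.

Let $y_n\to-\infty$. Choose disjoint cubes $I_1,I_2,\ldots\subset I$. On $I_l$ let $R^{(l)}$ be the sum of independent shapes drawn from $\pi$, constructed for a sample size $m_l$. The random function $R=\sum_lR^{(l)}$ is 1-Lipschitz, since the balls are disjoint.

Condition on the design and on the other summands, and apply Lemma 6 with $m_0=0$. If $m_l$ is large enough, the probability that no $\mathcal E_n$ occurs for $m_l\le n\le2m_l$ is at most $2^{-l}$. So infinitely many $\mathcal E_n$ occur almost surely. By Fubini's theorem the same holds for some fixed $R$. ∎

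PROOF OF THEOREM 2. If (2) converges, then $y_n$ is nondecreasing, $\lambda_j$ is nonincreasing, and $\sum\lambda_j/\log j<\infty$. Lemma 3 and partial summation give $\sum\lambda_j\mu_j(\pm R)<\infty$. Lemma 4 and the Borel–Cantelli lemma prove the first statement.

Suppose that (2) diverges. Choose a large $T$, then a large $j_1$, and put

$$j_{l+1}=j_l+\lceil T\log j_l\rceil,\qquad m_l=2^{j_l},\qquad g_l=N_{m_l}^{-1/d}.$$

Then $j_{l+1}\le2j_l$ and $g_{l+1}/g_l\le j_l^{-cT}$. Let $\lambda^{(l)}$ be the number $\lambda$ of Lemma 6 for $m=m_l$. The sum of $1/(n\log\log n)$ over $2m_l\le n<2m_{l+1}$ is bounded in $l$. Since $y_n$ is monotone, it follows that $\sum\lambda^{(l)}=\infty$.

Let $R^{(l)}$ be the sum of independent shapes drawn from $\pi$, constructed for $m_l$ on the whole of $I$. We check that $R=\sum_lR^{(l)}$ satisfies (B). Each shape is constant near its centre, so for $|z-z'|=h$

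$$\frac{|R^{(l)}(z)-R^{(l)}(z')|}{h^\beta}\le\min\Big\{1-\frac c{j_l},\ \ C\Big(\frac{g_l}h\Big)^\beta,\ \ C\Big(\frac{hj_l^{1/\beta}}{g_l}\Big)^{1-\beta}\Big\}.$$

Choose $l$ with $\sqrt{g_lg_{l+1}}<h\le\sqrt{g_{l-1}g_l}$, where $g_0=\infty$. Use the first bound for this $l$, the second for later indices and the third for earlier ones. The later and earlier terms add up to at most $Cj_l^{1/\beta-cT}$. This is $o(1/j_l)$ for large $T$, so (B) holds.

Let $\Gamma_l$ be the event that $\hat R_n-\sum_{i<l}R^{(i)}$ misses the shape of $R^{(l)}$ at some site and some time $n\in[m_l,2m_l]$. For large $T$ we have $\sum_{i>l}\|R^{(i)}\|_\infty\le Cg_{l+1}^\beta\le\rho u^{-2}$ at every such site. Hence $\Gamma_l$ implies $\mathcal E_n$ for one of these $n$. Moreover, $\Gamma_l$ belongs to the $\sigma$-field $\mathcal G_l$ generated by the design, $\xi_1,\dots,\xi_{2m_l}$ and $R^{(1)},\dots,R^{(l)}$.

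For $l\ge2$, condition on the design, on all $R^{(i)}$ with $i\ne l$, and on the first $m_0=2m_{l-1}$ responses. The shapes of $R^{(l)}$ remain independent. For a good design and large $T$, (13) shows that $\sum_{i\le m_0}\omega^2(\eta_i)/\sigma^2(\eta_i)\le j_l^{-2}$ for every shape $\omega$. So the log-likelihood ratio of $\omega$ to the zero function, computed from these responses, exceeds $\frac12$ in modulus with probability at most $e^{-cj_l^2}$.

There are at most $m_l$ shapes in all. Thus, outside an event $\mathcal D_l$ of probability at most $2/m_l$, the design is good and every posterior is at least $\pi/e$. Subtract the known summands from the responses and apply Lemma 6. This gives

$$P(\Gamma_l\mid\mathcal G_{l-1})\ge1-e^{-c\lambda^{(l)}}-P(\mathcal D_l\mid\mathcal G_{l-1}).$$

The sum of the right sides diverges almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $\Gamma_l$ occur. Fubini's theorem again provides a fixed $R$. ∎

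PROOF OF THEOREM 3. For the first inequality, sum the bound of Lemma 4 over the $j$ with $2^{j+1}>m$, and use Lemma 3. For the second, apply Lemma 6 with $I'=I$ and $m_0=0$, and bound the infimum over $R$ by the average over the prior. ∎

PROOF OF THEOREM 4. Construct $R=\sum R^{(l)}$ on disjoint cubes as in the proof of Theorem 1, with a different prior. At each site choose, with probability $\frac14$ each, $F_0$, $-F_0$, a uniformly drawn $G_b$, or a uniformly drawn $-G_b$. The balls are disjoint and $\beta=1$, so (B) still holds.

Fix $m=m_l$, a good design, a site $x$, and the shapes at all other sites. For $t\in\mathcal B$ write $n=n_{0t}$ and $V=V_{0t}$, in the notation of Lemma 5 with $m_0=0$. When the shape at $x$ is $\omega$, a linear estimator satisfies

$$\hat R_n(x)-R(x)=D(\omega)+\alpha Z_t+\alpha'Z',\qquad Z_t=\langle V,\zeta\rangle/|V|.$$

Here the bias $D$ is affine in $\omega$, the variable $Z'$ is standard normal and independent of $Z_t$, and $\alpha$ and $\alpha'\ge0$ do not depend on $\omega$. Define the *margin* of $\omega$ as $\rho(n)+D(\omega)$ for $\omega=F_0,-G_b$, and as $\rho(n)-D(\omega)$ for $\omega=-F_0,G_b$.

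Let $t\pm s\in\mathcal B$ with $|s|\le u^{-2/3}$, and put $\varphi=F_0-\frac12(G_{t+s}+G_{t-s})$. This function differs from $F_0-G_t$ only where $|\tau-t|\le|s|$, and there both are $O(\rho|s|)$. So $\varphi(x)>2\rho(n)$. By (13), the vector $(\varphi(\eta_i)/\sigma(\eta_i))_{i\le n}$ equals $V+V'$, where $|V'|$ and $\langle V,V'\rangle$ are $O(1)$.

The mean of the margins of $F_0,-F_0,-G_{t+s},G_{t-s}$ is therefore

$$\rho(n)+\tfrac12\big(D(\varphi)-D(0)\big)<|\alpha|(u+C_1/u)+C_1\alpha' \tag{15}$$

for some constant $C_1$.

Put $z(\omega)=u+(C_1+\frac13\log u)/u$ for the two signed cones, and $z(\omega)=u+(C_1-\frac13\log u)/u$ for the signed craters. Call $\omega$ *weak at $t$* if its margin is less than $|\alpha|z(\omega)+C_1\alpha'$. By (15), one of the four shapes is weak. If the true shape $\omega$ is weak at $t$, then $\mathcal E_n$ occurs whenever $|Z_t|>z(\omega)$, $|Z'|>C_1$ and both have the appropriate signs. So

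$$P\big(\mathcal E_n,\ |Z_t|>z(\omega)\big)\ge c_2P\big(|Z_t|>z(\omega)\big), \tag{16}$$

with $c_2$ independent of $M$. The probability on the right is of order $u^{-4/3}e^{-u^2/2}$ for cones and $u^{-2/3}e^{-u^2/2}$ for craters.

If for half of the $t\in\mathcal B$ some cone is weak, then one of the two cones is weak at $cu^2/M$ or more values of $t$. Otherwise there are at least $c|\mathcal B|u^{4/3}/M$ weak pairs $(\pm G_b,t)$ with $|b-t|\le u^{-2/3}$. Each crater occurs in at most $Cu^{4/3}/M$ of them. So a fixed proportion of the craters are weak at $cu^{4/3}/M$ or more values of $t$. In either case, with prior probability at least $c$, the true shape satisfies

$$\sum_{t:\ \omega\text{ weak at }t}P\big(|Z_t|>z(\omega)\big)\ge cM^{-1}u^{2/3}e^{-u^2/2}. \tag{17}$$

Consequently, with prior probability at least $c$, (17) holds at a fixed proportion of the sites in $I_l$. The assumption on $y_n$ gives $N_mu^{2/3}e^{-u^2/2}\to\infty$. So we can choose $m_l$ for which the sum of (17) over those sites exceeds 1.

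Given such an $R$ and a small constant $\epsilon$, select some of the events $\{|Z_t|>z(\omega)\}$ occurring in these sums, with total probability between $\epsilon$ and $2\epsilon$. Events at different sites are independent, and (14) applies within a site. By (16) and Bonferroni's inequality, some $\mathcal E_n$ with $m_l\le n\le2m_l$ occurs with probability at least

$$c_2\epsilon-4\epsilon^2-Ce^{-cM}\epsilon.$$

This is a positive constant when $\epsilon$ is small and $M$ is large.

After averaging over the design and the prior, the probability of a failure in $[m_l,2m_l]$ is thus bounded away from zero uniformly in $l$. Hence infinitely many $\mathcal E_n$ occur with positive probability. By Fubini's theorem this holds for some fixed $R$. ∎

#### LITERATURE

[1] BERTIN, K.: Minimax exact constant in sup-norm for nonparametric regression with random design, *J. Statist. Plann. Inference* **123** (2004) 225–242.

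[2] CAI, L., HU, Q. and RAMDAS, A.: Asymptotic anytime-valid simultaneous confidence regions for distribution functions, arXiv:2612.50959.

[3] DARLING, D. A. and ROBBINS, H.: Confidence sequences for mean, variance, and median, *Proc. Nat. Acad. Sci. USA* **58** (1967) 66–68.

[4] DONOHO, D. L.: Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probab. Theory Related Fields* **99** (1994) 145–170.

[5] DORRONSORO, J. R.: A characterization of potential spaces, *Proc. Amer. Math. Soc.* **95** (1985) 21–31.

[6] DUCHI, J. C. and HAQUE, S.: An information-theoretic lower bound in time-uniform estimation, *Conference on Learning Theory* (2024), arXiv:2402.08794.

[7] EINMAHL, U. and MASON, D. M.: An empirical process approach to the uniform consistency of kernel-type function estimators, *J. Theoret. Probab.* **13** (2000) 1–37.

[8] ERDŐS, P.: On the law of the iterated logarithm, *Ann. of Math.* **43** (1942) 419–436.

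[9] FARRELL, R. H.: Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Statist.* **35** (1964) 36–72.

[10] GAÏFFAS, S.: Sharp estimation in sup norm with random design, arXiv:math/0509634.

[11] KIRICHENKO, A. and GRÜNWALD, P.: Minimax rates without the fixed sample size assumption, arXiv:2006.11170.

[12] KOROSTELEV, A. P.: An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Theory Probab. Appl.* **38** (1993) 737–743.

[13] MAJOR, P.: On a non-parametric estimation of the regression function, *Studia Sci. Math. Hungar.* **8** (1973) 347–361.

[14] NEUMEYER, N., RABE, J. and TRABS, M.: Asymptotic confidence bands for the histogram regression estimator, arXiv:2508.12391.
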